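\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf Convergence Rate of Support Points\\[.2cm] for Data Splitting}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A testing set of $m$ rows that minimizes the energy distance is believed to estimate a smooth loss with a squared error of almost $1/m^2$. We show that this can fail as soon as the data are bounded and have four columns. For densities on a ball of dimension $d\ge4$, the correct worst-case rate is $m^{-1-3/d}$ up to logarithmic factors. The upper bound holds for every split that cannot be improved by exchanging two rows. The lower bound holds, for infinitely many $m$, for the exact support points of a generic continuous density, even when only the mean of one column is estimated.
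\end{abstract}

\section{Introduction}

A fitted model is usually judged by its average loss on rows that were kept out of the fitting. If $m$ such rows are drawn at random, the squared error of this average is of order $1/m$. Many methods try to choose the rows more carefully, beginning with CADEX \citep{KS69} and DUPLEX \citep{Sn77}. SPlit \citep{JV22} and Twinning \citep{VJ22} aim at the testing set that is closest to the data in energy distance \citep{SR13}. The minimizers of this distance are known as support points \citep{MJ18}.

The number of rows needed for testing depends on how fast their error decreases. In deriving the ratio $\sqrt p:1$ for a linear model with $p$ parameters, \cite{J22} works with the Monte Carlo rate, and notes that support points reach almost $1/m^2$ in practice. This would be the quasi-Monte Carlo rate, with an exponent that is free of the dimension $d$.

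The published theory is far from this rate. \cite{MJ18} bounded the squared error by the energy distance and obtained a logarithmic improvement over Monte Carlo. \cite{CFFM26} showed that the smallest energy distance is of order $m^{-1-1/d}$, so this route cannot give more than $m^{-1-1/d}$. For differentiable kernels, \cite{CKKBO25} proved that stationary point sets beat the corresponding bound on each fixed integrand, but without a rate for the improvement. Kernel thinning \citep{DM24} does reach almost $1/m^2$ for smooth kernels, but it is a different, randomized method. These results neither establish nor exclude the rate $1/m^2$ for support points.

This article determines the rate for data on a ball. It is $m^{-1-3/d}$ for $d\ge4$, up to logarithmic factors. Thus smoothness of the loss triples the known gain in the exponent, but it does not remove the curse of dimensionality. The obstruction is a thin layer at the boundary of the region. We also prove that support points are space-filling, and we discuss what the rate implies for the splitting ratio.

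\section{Convergence Rate}

\subsection{Mathematical Formulation}

Let the dataset have $N$ rows in $\R^d$, where a row includes the response. Assume that the rows are independent draws from a distribution $F$ on the closed unit ball $B$, whose density $f$ is bounded and bounded away from zero. A split has $n$ training rows and $m\le n$ testing rows, with empirical distributions $\pi$ and $\mu$. Let $F_N$ be the empirical distribution of all the rows.

If $g(x)$ is the loss of the fitted model on a row $x$, then the generalization error and its estimate are $\E=\int g\,dF$ and $\widehat\E=\int g\,d\mu$. A deterministic testing set can be biased, so we study the full error $\widehat\E-\E$ and not only its variance. Let $\G$ be the set of functions in $C^{d+2}(B)$ whose partial derivatives of orders $0,\ldots,d+2$ are bounded by one, and put
\[
D(\mu,\pi)=\sup_{g\in\G}\Big|\int g\,d(\mu-\pi)\Big|.
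\]
The supremum allows the loss to depend on the data in any way.

For a signed measure $\nu$, let $K\nu(x)=-\int|x-y|\,d\nu(y)$. The energy distance is
\[
ED(\mu,\pi)=\int K\nu\,d\nu,\qquad \nu=\mu-\pi.
\]
The \emph{support points} of $F$ are points $z_1,\ldots,z_m\in B$ whose empirical distribution $\mu$ minimizes $ED(\mu,F)$. As in the original definition, we require them to lie in $B$; see \cite{Li26} for the unconstrained problem. An \emph{optimal split} minimizes $ED(\mu,F_N)=(n/N)^2ED(\mu,\pi)$. This is the problem that SPlit solves approximately.

Global minimizers are hard to compute, so we also consider a weaker property. A point set is \emph{stable} if $ED(\mu,F)$ cannot be reduced by moving one point to another place in $B$. A split is \emph{stable} if $ED(\mu,\pi)$ cannot be reduced by exchanging one testing row with one training row. Throughout, $\ell=\log m$. All the proofs are in the Appendix.

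\subsection{Upper Bound}

\begin{proposition}\label{p:upper}
Let $d\ge3$. There is a constant $c$, depending only on $d$, such that the following hold for all sufficiently large $m$.
\begin{enumerate}
\item[(a)] Every stable set of $m$ points satisfies $D(\mu,F)\le \ell^{c}\,m^{-\frac12-\frac3{2d}}$.
\item[(b)] For each $N\ge2m$, with probability at least $1-m^{-2}$, every stable split satisfies $D(\mu,\pi)\le \ell^{c}\,m^{-\frac12-\frac3{2d}}$.
\end{enumerate}
\end{proposition}

For $d=3$ this confirms a squared error of almost $1/m^2$. The proof controls $K\nu$ at nearly the scale of the spacing between the points, uniformly up to the boundary. The same estimate explains the space-filling behavior that \cite{MJ18} observed in their examples.

\begin{proposition}\label{p:space}
Let $d\ge3$. There is a constant $c$, depending only on $d$, such that for all sufficiently large $m$ every stable set of $m$ points satisfies
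\[
\min_{i\ne i'}|z_i-z_{i'}|\ge \ell^{-c}m^{-1/d},\qquad \max_{x\in B}\min_i|x-z_i|\le \ell^{c}m^{-1/d}.
\]
\end{proposition}

\subsection{Lower Bound}

For an integer $j\ge0$, let $\mathcal F_j$ be the set of strictly positive probability densities in $C^j(B)$, with the $C^j$ norm. Write $x^{(1)}$ for the first coordinate of $x$, and let
\[
e_m(f)=\min_\mu\Big|\int x^{(1)}\,d(\mu-F)\Big|,
\]
where the minimum is over all sets of $m$ support points of $F$. This is the error in one mean when the energy distance is minimized exactly and ties are broken in the most favorable way.

\begin{proposition}\label{p:lower}
Let $d\ge4$ and $j\ge0$. There is a constant $c$, depending only on $d$ and $j$, such that the inequality
\begin{equation}\label{e:lower}
e_m(f)>\ell^{-c}\,m^{-\frac12-\frac{3+2j}{2d}}
\end{equation}
holds in the following two senses.
\begin{enumerate}
\item[(a)] For every $f_0\in\mathcal F_j$ and every sufficiently large $m$, it holds for some $f\in\mathcal F_j$ with $\|f-f_0\|_{C^j}\le1/\ell$.
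\item[(b)] For every $f$ in a dense $G_\delta$ subset of $\mathcal F_j$, it holds for infinitely many $m$.
\end{enumerate}
Moreover, for fixed $f$ and $m$, the testing sets of optimal splits almost surely satisfy
\[
\liminf_{N\to\infty}\Big|\int x^{(1)}d(\mu-F)\Big|\ge e_m(f).
\]
\end{proposition}

Propositions \ref{p:upper} and \ref{p:lower} with $j=0$ give our main result. For $d\ge4$ and a generic continuous density, the support points satisfy
\begin{equation}\label{e:main}
\limsup_{m\to\infty}\frac{\log D^2(\mu,F)}{\log m}=-1-\frac3d .
\end{equation}
The exponent is $1.75$ for four columns, $1.5$ for six, and $1.1$ for thirty. The rate $1/m^2$ fails even for densities with $j$ continuous derivatives once $d>2j+3$. No complicated model is needed to see this. If the first column is the response, then the squared error losses of the constant predictions $-1$ and $1$ differ by $4x^{(1)}$, so one of them has $|\widehat\E-\E|\ge2e_m(f)$.

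The reason for the exponent is as follows. In a boundary layer of thickness $\epsilon$ there is a bounded function $\sigma$ with integral zero such that $K\sigma$ vanishes in the ball enclosed by the layer, while $\int x^{(1)}\sigma$ is of order $\epsilon^{(d+3)/2}$. Adding a small multiple of $\sigma$ to the density moves the mean but has no effect on points in the inner ball. When $\epsilon$ is a little smaller than $m^{-1/d}$, we can correct $\sigma$ so that the points in the layer do not move either. This produces two densities with the same support points and different means. A related boundary effect limits the approximation order of surface splines \citep{Jo98}. There the sites are prescribed, whereas here they solve a nonconvex problem and must remain its global solution.

\section{A Practical Strategy}

Proposition \ref{p:upper} does not require a global minimizer. It applies to the following procedure.
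\begin{enumerate}
\item Obtain an initial split by any method, such as SPlit or Twinning.
\item Exchange a testing row with a training row as long as some exchange reduces the energy distance.
\end{enumerate}
The procedure stops because there are finitely many splits. Exchange algorithms of this kind are studied by \cite{CCDK25}.

Suppose the fitted loss belongs to $\G$. We have $D(\mu,F)\le D(\mu,\pi)+D(F_N,F)$. By (\ref{e:dual}) in the Appendix, $D^2(F_N,F)$ is at most a constant times $ED(F_N,F)$, whose expectation is at most $2/N$. Since $D\le2$ always, it follows that for $d\ge3$
\begin{equation}\label{e:mse}
E\{(\widehat\E-\E)^2\}\le C\left\{\frac1N+\frac{(\log m)^{2c}}{m^{1+3/d}}\right\}.
\end{equation}
Thus about $N^{d/(d+3)}$ testing rows give the same order of accuracy as an independent testing set of $N$ rows. In other words, a splitting ratio of
\[
N^{3/(d+3)}:1
\]
is sufficient, up to logarithmic factors. The rate $1/m^2$ would have suggested $\sqrt N:1$ in every dimension. Letting $N\to\infty$ in Proposition \ref{p:lower} shows that, for $d\ge4$, the exponent of $m$ in (\ref{e:mse}) cannot be increased.

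Proposition \ref{p:upper}(b) also shows that the training and testing averages of a smooth loss agree more closely than the averages of two independent samples would. Therefore, calculations that treat the two sets as independent should not be applied to a stable split.

\section{Conclusions}

We have found that the squared error of support points on a ball of dimension $d\ge4$ has the worst-case rate $m^{-1-3/d}$, up to logarithmic factors. Simple exchanges are enough to attain this rate, and exact minimization does not improve it in the worst case. A faster guarantee must therefore come from changing the criterion.

Some questions remain. The lower bound holds for densities arbitrarily close to the uniform density, but we have not proved it for the uniform density itself. For optimal splits it is proved only when $N$ is large relative to $m$. We have also used explicit formulas that are special to the ball, so other regions, such as the cube, will need further work.

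\section*{Appendix: Proofs}

Let $k=(d+1)/2$, let $B(x,\rho)$ be the closed ball with center $x$ and radius $\rho$, and let $B_\rho=B(0,\rho)$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $d$, $j$, and the bounds on the density. A compactly supported signed measure $\nu$ of total mass zero is called \emph{neutral}. A \emph{potential} of $\nu$ is $K\nu$ plus a constant, and it is a bounded function.

Several of the tools have classical origins. Bounding a potential by moving one point is standard for Fekete points \citep{Da78}. The weighted energy argument follows the methods used for free boundary problems \citep{ADS02}, and \cite{AS21} obtain microscopic energy bounds for the Coulomb kernel. Lemma \ref{l:sweep} is a smoothed form of Boggio's formula; see \cite{DG17} for fractional orders.

\subsection*{A.1\quad The Energy Form}

Let $\Delta_zv(x)=v(x+z)-v(x)$ and $q=d+1$. Define $\|v\|^2=\langle v,v\rangle$ and
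\[
\langle v,w\rangle=C_d\iint\frac{\Delta_z^qv(x)\,\Delta_z^qw(x)}{|z|^{2d+1}}\,dx\,dz,\qquad
\A v(x)=C_d\int\frac{\Delta_{-z}^q\Delta_z^qv(x)}{|z|^{2d+1}}\,dz .
\]
By Plancherel's theorem and scaling, $\|v\|^2$ is a constant multiple of $\int|\xi|^{d+1}|\hat v|^2d\xi$ on the Sobolev space $H^k(\R^d)$. Also, $|x|$ is a positive multiple of $\int(1-\cos\xi'x)|\xi|^{-d-1}d\xi$. Hence the Fourier transform of $\Delta_z^qK\nu$ is a positive multiple of $(e^{i\xi'z}-1)^q|\xi|^{-d-1}\hat\nu(\xi)$. We can therefore choose $C_d$ so that, for a potential $w$ of a neutral $\nu$,
\begin{equation}\label{e:dual}
\|w\|^2=\int w\,d\nu,\qquad \langle v,w\rangle=\int v\,d\nu\quad(v\in H^k).
\end{equation}

Suppose $v$ is supported in a ball $S$ of radius at least $\rho$, and $|\nabla^iv|\lesssim\rho^{-i}$ for $i\le d+2$. Then
\begin{equation}\label{e:A}
|\A v(y)|\lesssim\int_S(\rho+|y-x|)^{-2d-1}dx,\qquad \int\A v=0,\qquad \int v\,d\nu=\int w\,\A v .
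\end{equation}
For the bound, use $|\Delta_{-z}^q\Delta_z^qv|\lesssim\min(1,|z|/\rho)^{d+2}$ if $y$ is within $\rho$ of $S$. Otherwise expand the differences and use $v(y)=0$. The two identities follow from Fubini's theorem and (\ref{e:dual}). Taking $\nu$ to be a difference of two point masses shows that $K\A v-v$ is constant.

\begin{lemma}\label{l:cacc}
Let $w$ be a potential of a neutral $\nu$, and let $\omega(x)=(1+|x-x_0|^2/\rho^2)^{-d-1/2}$. Then
\[
\tfrac12\|\omega^{1/2}w\|^2\le\int\omega w\,d\nu+C\rho^{-d-1}\int\omega w^2dx .
\]
\end{lemma}

\begin{proof}
By scaling, take $\rho=1$. Put $\eta=\omega^{1/2}$ and $v=\eta w$. Separating high and low frequencies writes $w$ as an $H^k$ function plus a bounded function with bounded derivatives. So $v$ and $\eta v$ belong to $H^k$. By (\ref{e:dual}),
\[
\int\omega w\,d\nu-\|v\|^2=C_d\iint\big\{\Delta_z^q(\eta v)\,\Delta_z^q(\eta^{-1}v)-(\Delta_z^qv)^2\big\}\frac{dx\,dz}{|z|^{2d+1}} .
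\]
The expression in braces is a linear combination of the terms $w_iw_{i'}(\eta_i-\eta_{i'})^2$, $0\le i<i'\le q$, where the subscript $i$ denotes evaluation at $x+iz$. Since $\omega*\omega\lesssim\omega$, the region $|z|>1$ contributes at most a constant times
\[
\iint_{|x-y|>1}\frac{\{w(x)^2+w(y)^2\}\{\omega(x)+\omega(y)\}}{|x-y|^{2d+1}}\,dx\,dy\lesssim\int v^2 .
\]
For $|z|\le1$, we use $|\nabla^i\eta^{\pm1}|\lesssim\eta^{\pm1}$ and the Leibniz rule for differences to get
\[
\Delta_z^q(\eta^{\pm1}v)(x)=\eta^{\pm1}(x)\{\Delta_z^qv(x)+O(T)\},\qquad T=\sum_{i=1}^q|z|^i|\Delta_z^{q-i}v(x+iz)| .
\]
This region therefore contributes at most $\frac14\|v\|^2+CI$ in absolute value, where $I=\iint_{|z|\le1}T^2|z|^{-2d-1}$. With $b=1+|\xi|$, we have $|z|^{2i}\min(1,|z||\xi|)^{2(q-i)}\le|z|\min(1,b|z|)^{2q-1}$. Plancherel's theorem gives $I\lesssim\int(1+|\xi|)^d|\hat v|^2$, so $CI\le\frac14\|v\|^2+C'\int v^2$.
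\end{proof}

\subsection*{A.2\quad Potentials Outside a Ball}

We will often use that a sphere $\Sigma$ meets a ball of radius $\rho$ in area $\lesssim\rho^{d-1}$. Consequently,
\begin{equation}\label{e:sphere}
\int_{x\in\Sigma,\ |x-y|\ge\epsilon}|x-y|^{-d-i}\,dS(x)\lesssim\epsilon^{-1-i}\qquad(i=0,1).
\end{equation}
For $i=-1$, $\epsilon\le1/2$, and bounded $\Sigma$ and $y$, the bound is $\log(1/\epsilon)$.

\begin{lemma}\label{l:sweep}
Let $d\ge3$, $1/2\le a\le1$, and $0<r\le1/8$. Put $t=t(y)=|y|^2-a^2$ and $\tau(x)=r+|a-|x||$. For each $|y|\ge a+2r$ there are a number $b(y)$ and a smooth function $\Pi(y,\cdot)$, supported in $B_{a+r}$ and with integral one, having the following properties.
\begin{enumerate}
\item[(i)] $H(y,z)=\int\Pi(y,x)|x-z|\,dx-|y-z|+b(y)$ vanishes for $|z|\le a$, and $|b(y)|\lesssim|y|$.
\item[(ii)] $|\nabla_x^i\Pi(y,x)|\le C_i\,r^{-i}\,t^k\,\tau(x)^{-k}|x-y|^{-d}$ for all $i\ge0$.
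\item[(iii)] If $\phi$ is $1$-Lipschitz, then $|\int\Pi(y,x)\phi(x)\,dx-\phi(0)|\lesssim|y|\,r^{2-k}\log(1/r)$.
\item[(iv)] Let $d\ge4$ and $|z|\le a+4r$. Then $|\nabla_z^2H|\lesssim r^{k-2}t^k|y-z|^{-d}$ if $|y-z|\ge r$, and $|\nabla_z^2H|\lesssim|y-z|^{-1}$ if $0<|y-z|<r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start from the classical balayage and Green function formulas for a ball \citep{Ri38,BGR61}, in their exterior form. For $0<\alpha<1$, $|y|^2>\lambda$, $z\ne y$, and $|z|^2\ne\lambda$,
\begin{multline*}
\frac{\Gamma(d/2)}{\pi^{d/2}\Gamma(\alpha)\Gamma(1-\alpha)}\int_{|x|^2<\lambda}\Big(\frac{|y|^2-\lambda}{\lambda-|x|^2}\Big)^{\alpha}\frac{|x-z|^{2\alpha-d}}{|x-y|^d}\,dx\\
=|y-z|^{2\alpha-d}\Big\{1-\frac{\Gamma(d/2)}{\Gamma(\alpha)\Gamma(d/2-\alpha)}\int_0^{W_+}\frac{s^{\alpha-1}\,ds}{(1+s)^{d/2}}\Big\},
\end{multline*}
where $W=(|y|^2-\lambda)(|z|^2-\lambda)/(\lambda|y-z|^2)$. Average this over $\lambda$ with a smooth probability density $\chi$ supported in $(a^2,(a+r)^2)$ and satisfying $|\chi^{(i)}|\le C_ir^{-1-i}$. The average on the left is expressed through the fractional integral
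\[
I^\beta\psi(s)=\frac1{\Gamma(\beta)}\int_s^\infty(\lambda-s)^{\beta-1}\psi(\lambda)\,d\lambda,
\]
with $\beta=1-\alpha$ and $\psi(\lambda)=\chi(\lambda)(|y|^2-\lambda)^\alpha$. The rule $I^\beta\psi=-I^{\beta+1}\psi'$ extends $I^\beta\psi$ to an entire function of $\beta$. Both sides of the averaged identity are therefore analytic for $\mathrm{Re}\,\alpha>0$, and we may set $\alpha=k$. This gives
\begin{equation}\label{e:green}
\int P(y,x)|x-z|\,dx=|y-z|+G(y,z),\qquad G(y,z)=|y-z|\int\chi(\lambda)\Psi(W)\,d\lambda,
\end{equation}
where, with $\psi_y(\lambda)=\chi(\lambda)(|y|^2-\lambda)^k$ and constants $c_1,c_2>0$,
\[
P(y,x)=c_1|x-y|^{-d}\,I^{1-k}\psi_y(|x|^2),\qquad \Psi(W)=c_2\int_0^{W_+}\frac{s^{k-1}\,ds}{(1+s)^{d/2}} .
\]
Here $c_2>0$ because $\Gamma(-1/2)<0$. Put
\[
P_\infty(x)=c_1I^{1-k}\chi(|x|^2),\qquad G_\infty(z)=\int\chi(\lambda)\Psi(|z|^2/\lambda-1)\,d\lambda .
\]
Divide (\ref{e:green}) by $|y|$ and let $y\to\infty$, or do the same with $z$. We obtain
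\begin{equation}\label{e:inf}
-KP_\infty=1+G_\infty,\qquad \int P(y,\cdot)=1+G_\infty(y),\qquad \int P_\infty=2c_2\int\frac{\chi(\lambda)}{\sqrt\lambda}\,d\lambda\asymp1,
\end{equation}
where the third identity follows from the first at infinity. Define $b(y)=G_\infty(y)/\int P_\infty$ and $\Pi=P-b(y)P_\infty$. Then $\Pi(y,\cdot)$ has integral one, $0\le b(y)\lesssim t^k|y|^{-d}$, and $H=G-b(y)G_\infty(z)$. This proves (i).

We have $|\psi_y^{(i)}|\le C_it^kr^{-1-i}$. For each real $\beta$, it follows that
\begin{equation}\label{e:weyl}
|I^\beta\psi_y(|x|^2)|\le C_\beta t^k\tau(x)^{\beta-1},\qquad |I^\beta\chi(|x|^2)|\le C_\beta\tau(x)^{\beta-1} .
\end{equation}
Indeed, we can use the defining integral when $|x|<a-r$, and first raise $\beta$ by the rule above otherwise. Since $(I^\beta\psi)'=-I^{\beta-1}\psi$ and $r\le|x-y|\le2|y|$ for $x\in B_{a+r}$, (ii) follows.

For (iii), assume $\phi(0)=0$. Write $p_0=I^{1-k}\psi_y(|x|^2)$ and $p_1=I^{2-k}\psi_y(|x|^2)$. Then
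\[
a^2p_0=(a^2-|x|^2)p_0+\tfrac d2\,p_1-\tfrac12\,\mathrm{div}(x\,p_1),
\]
and the same identity holds with $\chi$ in place of $\psi_y$. Integration by parts and (\ref{e:weyl}) give
\[
\Big|\int\Pi\phi\Big|\lesssim t^k\int_{B_{a+r}}\tau^{1-k}\big(|x-y|^{-d}+|x-y|^{-d-1}\big)\,dx .
\]
By (\ref{e:sphere}) and $k\ge2$, this is $\lesssim|y|\int_0^1(r+s)^{1-k}ds$, which proves (iii).

For (iv), first let $|y-z|\ge r$ and put $\overline W=rt/|y-z|^2$. Where $W>0$, we have $|\nabla_z^iW|\lesssim r^{-i}\overline W$ and $|\Psi^{(i)}(W)|\lesssim\overline W^{\,k-i}$ for $i\le2$. Hence $|\nabla^2_zG|\lesssim r^{-2}|y-z|\overline W^{\,k}$, which is the required bound. Next, $|\Psi^{(i)}(s)|\lesssim s^{k-i}$ for $s>0$ and $i\le3$, and these powers are integrable at zero because $k>2$. Using $\chi\lesssim1/r$, we get
\begin{equation}\label{e:Ginf}
|\nabla^iG_\infty(z)|\lesssim r^{k-i}\qquad(|z|\le a+4r,\ i\le3).
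\end{equation}
This takes care of the term $b(y)G_\infty(z)$. Finally, if $|y-z|<r$, then $t\lesssim r$. The definition of $H$ and (ii) give
\[
|\nabla_z^2H|\lesssim|y-z|^{-1}+\int_{|x-y|\ge r}|x-y|^{-d}|x-z|^{-1}dx\lesssim|y-z|^{-1}.\qedhere
\]
\end{proof}

Now take $a=1$. By (i), every potential $w$ of a neutral measure $\nu$ on $B$ satisfies
\begin{equation}\label{e:rep}
w(y)=\int\Pi(y,x)w(x)\,dx\qquad(|y|\ge1+2r).
\end{equation}
For $|y|\le10$ and $x\in B_{1+r}$ we have $t\lesssim|x-y|$. So (ii) and (\ref{e:sphere}) give
\begin{equation}\label{e:rows}
\int|\Pi(y,x)|\,dx\lesssim(t/r)^{k-1},\qquad \int|\Pi(y,x)||x-y|\,dx\lesssim t^kr^{1-k}\log(1/r).
\end{equation}
For $|y|\ge2$ we simply have $|\Pi(y,x)|\lesssim|y|\tau(x)^{-k}$. We conclude that if $\phi$ is $\kappa$-Lipschitz and $|w-\phi|\le A$ on $B_{1+2r}$, then
\begin{equation}\label{e:key}
\sup_{g\in\G}\Big|\int g\,d\nu\Big|\lesssim Ar^{1-k}+\kappa r^{2-k}\log(1/r).
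\end{equation}
Indeed, (\ref{e:rep}) and (iii) bound $|w(y)-\phi(0)|$ everywhere by a constant times $1+|y|$ times the right side. Extend $g$ to a function supported in $B_2$ with bounded $C^{d+2}$ norm, and apply (\ref{e:A}) to the potential $w-\phi(0)$.

\subsection*{A.3\quad Proof of Proposition \ref{p:upper}}

For a point set, let $\pi=Q=F$ and $\kappa=1/m$. For a split, let $Q=F_N$ and $\kappa=1/m+1/n$. In both cases $Q\le\mu+\pi$ and $\pi\le2Q$. Put $\delta=\ell m^{-1/d}$, so that $\ell\kappa\le\delta^d$. The only other property of $Q$ that we need is
\begin{equation}\label{e:reg}
Q\{B(x,\rho)\}\asymp\rho^d\qquad(x\in B,\ \delta\le\rho\le2).
\end{equation}
This is clear for $F$. For $F_N$, partition $B$ into cells of diameter at most $\delta/2$ and volume $\asymp\delta^d$. By Chernoff's bound, all the cell counts are within a factor of two of their expectations with probability at least $1-Cm\,e^{-\ell^d/C}\ge1-m^{-2}$. This implies (\ref{e:reg}).

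Let $\nu=\mu-\pi$ and $h=K\nu$. Replacing a point $z$ of $\mu$ by $x$ changes the energy distance by $2\kappa\{h(x)-h(z)+\kappa|x-z|\}$. Define
\[
\phi(x)=\max_{z\in\mathrm{supp}\,\mu}\{h(z)-\kappa|x-z|\},\qquad u=h-\phi .
\]
Then $\phi$ is $\kappa$-Lipschitz. By its definition and by stability,
\begin{equation}\label{e:sign}
u\le0\ \text{ on }\mathrm{supp}\,\mu,\qquad u\ge0\ \text{ on }\mathrm{supp}\,\pi .
\end{equation}
We will prove that
\begin{equation}\label{e:law}
|u|\le r^{d+1}\quad\text{on }B_{1+2r}
\end{equation}
for $r=r_*=\ell^{4d+5}\delta$. Then (\ref{e:key}) gives $D(\mu,\pi)\lesssim r_*^{k+1}$, which is the proposition.

\medskip\noindent\emph{Step 1: Consequences of (\ref{e:law}).}
Suppose that (\ref{e:law}) holds for some $r\in[\delta,1/8]$. Fix $x_0\in B_{1+2r}$ and put $w=h-\phi(x_0)$. Let $\bar u=|u|$ on $B_{1+2r}$ and $\bar u(y)=\int|\Pi(y,x)u(x)|\,dx$ elsewhere, and let $\Lambda(\rho)=\min(\rho^k,\rho)$. We have $|w(x)|\le|u(x)|+\kappa|x-x_0|$. Thus (\ref{e:rep}) and the bounds following it show that, for $\rho\ge r$,
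\begin{equation}\label{e:growth}
|w|\le\bar u+C\ell\kappa r^{1-k}\Lambda(\rho)\lesssim r^k\Lambda(\rho)\quad\text{on }B(x_0,\rho).
\end{equation}
Let $\zeta$ be a smooth function with $0\le\zeta\le1$ that equals one on $B_{1/4}$ and vanishes outside $B_{1/2}$. By (\ref{e:A}) and (\ref{e:growth}),
\begin{equation}\label{e:bump}
\Big|\int\zeta\Big(\frac{x-x_0}\rho\Big)d\nu(x)\Big|\lesssim r^k\rho^{k-1}=\rho^d(r/\rho)^k\qquad(\rho\ge r).
\end{equation}
Together with (\ref{e:reg}) and $\pi\le2Q$, this gives
\begin{equation}\label{e:mass}
(\mu+\pi)\{B(x_0,\rho)\}\lesssim\rho^d\qquad(\rho\ge r).
\end{equation}
Let $\psi$ be smooth and supported in $B$, with integral one and vanishing moments of orders $1,\ldots,d$. With $\psi_r=r^{-d}\psi(\cdot/r)$, we can write
\begin{equation}\label{e:split}
h=h*\psi_r+J*\nu,\qquad J=|\cdot|*\psi_r-|\cdot| .
\end{equation}
By (\ref{e:growth}), $|\nabla^i(h*\psi_r)|\lesssim r^{d+1-i}$ on $B_{1+2r}$ for $i=1,2$. The function $J$ has a bounded gradient, and Taylor's theorem gives $|\nabla^iJ(x)|\lesssim r^{d+1}|x|^{-d-i}$ for $|x|\ge2r$. Using (\ref{e:mass}), we obtain
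\begin{equation}\label{e:lip}
u\text{ is }Cr^d\text{-Lipschitz on }B_{1+2r}.
\end{equation}

\medskip\noindent\emph{Step 2: A critical scale.}
By (\ref{e:sign}), $ED(\mu,\pi)\le\int\phi\,d\nu\le2\kappa$. The Cauchy--Schwarz inequality for the energy gives $|h(x)-h(z)|^2\le2|x-z|\,ED(\mu,\pi)$. Hence $|u|\lesssim m^{-1/2}$ on $B_2$, and (\ref{e:law}) holds at $r_0=m^{-1/(4d+4)}$. Suppose that it fails at $r_*$. By continuity, there is an $r\in[r_*,r_0]$ for which it holds, with equality at some point $x_0\in B_{1+2r}$. Fix these $r$ and $x_0$, and put
\[
R=\ell^4r,\qquad S(\rho)=\int_{B(x_0,\rho)\cap B_{1+2r}}u^2\,dx,\qquad M=\sup_{\rho\ge R}\rho^{-d-1}S(\rho).
\]
The supremum can be restricted to $\rho\le4$. By (\ref{e:lip}), $S(R)\gtrsim r^{3d+2}$, and so
\begin{equation}\label{e:Mlow}
M\gtrsim\ell^{-4d-4}\,r^{2d+1}.
\end{equation}
The next two steps give an upper bound on $M$ that contradicts this.

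\medskip\noindent\emph{Step 3: The exterior.}
We claim that
\begin{equation}\label{e:L2}
\int_{B(x_0,\rho)}\bar u^2\lesssim\ell^2Mr^{-d}\rho^d\Lambda(\rho)^2\qquad(\rho\ge R).
\end{equation}
Let $\rho\le8$, so that $\Lambda(\rho)^2\asymp\rho^{d+1}$. The part of the integral inside $B_{1+2r}$ is at most $M\rho^{d+1}$. For the remaining $y$ we have $t\lesssim\rho$, and we divide the integral defining $\bar u(y)$ according to $|x-x_0|$.

On $|x-x_0|\le2\rho$, the kernel $|\Pi|$ has integral $\lesssim(\rho/r)^{k-1}$ in $x$ by (\ref{e:rows}). It has integral $\lesssim(\rho/r)^k$ in $y$ because $|\Pi|\lesssim r^{-k}|x-y|^{k-d}$. By Schur's test, this part has squared $L^2$ norm $\lesssim(\rho/r)^dS(2\rho)\lesssim Mr^{-d}\rho^{2d+1}$.

On a shell $\rho'<|x-x_0|\le2\rho'$ with $\rho'\ge2\rho$, we have $\int\tau^{-2k}\lesssim\rho'^{\,d-1}r^{-d}$. By the Cauchy--Schwarz inequality, the shell contributes to $\bar u(y)$ at most a constant times
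\[
\rho^k\rho'^{\,-d}\,S(2\rho')^{1/2}\,(\rho'^{\,d-1}r^{-d})^{1/2}\lesssim\rho^kM^{1/2}r^{-d/2}.
\]
There are $O(\ell)$ dyadic shells, which proves (\ref{e:L2}) for $\rho\le8$. For $|y|\ge2$, the same inequality gives $\bar u(y)\lesssim|y|M^{1/2}r^{-d/2}$, which covers $\rho>8$.

Now let $R\le\rho\le4$, let $\omega$ be as in Lemma \ref{l:cacc}, and put $M'=M+\kappa^2r$. By the first inequality in (\ref{e:growth}), the bound (\ref{e:L2}) also holds for $w^2$ with $M'$ in place of $M$. Summing over dyadic balls,
\begin{equation}\label{e:weighted}
\int\omega w^2\lesssim\sum_{i\ge0}2^{-i(2d+1)}\int_{B(x_0,2^i\rho)}w^2\lesssim\ell^3M'r^{-d}\rho^{2d+1}.
\end{equation}

\medskip\noindent\emph{Step 4: The interior.}
Put $v=\omega^{1/2}w$. Since $w=u+\{\phi-\phi(x_0)\}$, (\ref{e:sign}) and (\ref{e:mass}) give $\int\omega w\,d\nu\le-\int\omega|u|\,dQ+C\kappa\rho^{d+1}$. Lemma \ref{l:cacc} and (\ref{e:weighted}) then yield
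\begin{equation}\label{e:energy}
\|v\|^2+\int\omega|u|\,dQ\lesssim\kappa\rho^{d+1}+\ell^3M'r^{-d}\rho^d .
\end{equation}
For $x\in B$, compare $|u(x)|$ with its $Q$-average over $B(x,\delta)$. By (\ref{e:reg}), (\ref{e:law}), and (\ref{e:lip}),
\begin{equation}\label{e:inside}
\int_B\omega u^2dx\le r^{d+1}\int_B\omega|u|\,dx\lesssim r^{d+1}\Big(\int\omega|u|\,dQ+\delta r^d\rho^d\Big).
\end{equation}
For $x\in B_{1+2r}\setminus B$ and $z\in B(-4rx/|x|,r)$, the points $x+z,\ldots,x+qz$ lie in $B$. The function $\tilde v=\omega^{1/2}u$ differs from $v$ by $\omega^{1/2}\{\phi-\phi(x_0)\}$, whose gradient is $\lesssim\kappa\omega^{1/2}$. Therefore,
\[
|\tilde v(x)|\lesssim\sum_{i=1}^q|\tilde v(x+iz)|+|\Delta_z^qv(x)|+\kappa r\,\omega(x)^{1/2}.
\]
Square this, average over $z$, and integrate over $x$. Since $|z|\le5r$, we get
\begin{equation}\label{e:collar}
S(\rho)\lesssim\int_{B_{1+2r}}\omega u^2\lesssim\int_B\omega u^2+r^{d+1}\|v\|^2+\kappa^2r^2\rho^d .
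\end{equation}
Combine (\ref{e:energy})--(\ref{e:collar}), divide by $\rho^{d+1}$, and use $\rho\ge\ell^4r$ and $\kappa\le\delta r^{d-1}$. Taking the supremum over $\rho$ gives
\[
M\lesssim\delta r^{2d}+M/\ell .
\]
Thus $M\lesssim\delta r^{2d}$ for large $m$. By (\ref{e:Mlow}), $r\lesssim\ell^{4d+4}\delta$, which contradicts $r\ge r_*$. \qed

\subsection*{A.4\quad Proof of Proposition \ref{p:space}}

Step 1 now applies with $r=r_*$, $\pi=F$, and $\kappa=1/m$. Suppose $B(x_0,\rho)$ contains no $z_i$, where $x_0\in B$ and $r\le\rho\le2$. Then (\ref{e:bump}) gives $\rho^d\lesssim\rho^d(r/\rho)^k$, so $\rho\lesssim r$. This proves the second inequality.

For the first, suppose that $|z_1-z_2|\le3r$. Let $0<\epsilon\le r$, let $e$ be a unit vector orthogonal to $z_1$, and put $y_\pm=z_1\pm\epsilon e$. For a function $v$, write $[v]=v(y_+)+v(y_-)-2v(z_1)$. The points $y_\pm$ are within $\epsilon^2$ of $B$, where $u\ge0$. Also, $\phi(y_\pm)\ge h(z_1)-\kappa\epsilon$. By (\ref{e:lip}),
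\[
[h]\ge-2\kappa\epsilon-Cr^d\epsilon^2 .
\]
To bound $[h]$ from above, use (\ref{e:split}) and (\ref{e:mass}). Three terms contribute $O(r^{d-1}\epsilon^2)$ each: the function $h*\psi_r$, the part of $J*\nu$ coming from outside $B(z_1,3r)$, and the part of $(|\cdot|*\psi_r)*\nu$ coming from inside it. What remains is
\[
-\int_{B(z_1,3r)}\big[\,|\cdot-x|\,\big]\,d\nu(x),\qquad\text{where }\ 0\le\big[\,|\cdot-x|\,\big]\le\frac{\epsilon^2}{|x-z_1|}.
\]
Here $F$ contributes $O(r^{d-1}\epsilon^2)$. The point $z_1$ contributes $-2\kappa\epsilon$, the point $z_2$ at most $-2\kappa(\epsilon-|z_1-z_2|)$, and the other points at most zero. Comparing the two bounds gives $2\kappa(\epsilon-|z_1-z_2|)\le Cr^{d-1}\epsilon^2$, where we may take $C\ge1$. With $\epsilon=\kappa r^{1-d}/C$, we get $|z_1-z_2|\ge\epsilon/2\ge\ell^{-c}m^{-1/d}$. \qed

\subsection*{A.5\quad Proof of Proposition \ref{p:lower}}

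Here $k>2$. Let $Z=\{z_1,\ldots,z_m\}$ be support points of $f_0$, with empirical distribution $\mu$. By Proposition \ref{p:space}, they are separated by $s=\ell^{-c}m^{-1/d}$. Put $\varrho(x)=\min\{1,\mathrm{dist}(x,Z)^2/s^2\}$. We will construct two neutral densities on $B$ whose means are far apart and whose potentials attain their minimum over $B$ exactly on $Z$.

\medskip\noindent\emph{Step 1: Approximation by potentials.}
Let $\epsilon=\theta s$ for a small constant $\theta$, and put
\[
\|v\|_*=\max_{i\le2}\,s^i\sup_{B_{1+2\epsilon}}|\nabla^iv| .
\]
Let $v$ be smooth and supported in $B_{1+s}$, with $|\nabla^iv|\le s^{-i}$ for $i\le d+2+j$. Apply Lemma \ref{l:sweep} with $a=1-2\epsilon$ and $r=\epsilon$, and define
\[
\sigma[v]=1_B\,\A v+\int_{|y|>1}\Pi(y,\cdot)\A v(y)\,dy,\qquad
U[v]=v-\int_{|y|>1}H(y,\cdot)\A v(y)\,dy .
\]
Then $\sigma[v]$ is a neutral density on $B$. Since $K\A v-v$ is constant, $U[v]$ is one of its potentials. By (\ref{e:A}), $|\A v(y)|\lesssim(s+|y|-1)^{-2k}|y|^{-d}$ for $|y|>1$. Hence (\ref{e:sphere}) gives, for $z\in B_{1+2\epsilon}$,
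\[
\int_{|y|>1,\ |y-z|\ge\epsilon}\frac{t(y)^k|\A v(y)|}{|y-z|^d}\,dy\lesssim1+\int_0^1\frac{(\epsilon+\rho)^{k-1}}{(s+\rho)^{2k}}\,d\rho\lesssim s^{-k}.
\]
By Lemma \ref{l:sweep}(iv), $|\nabla^2(U[v]-v)|\lesssim\epsilon^{k-2}s^{-k}+\epsilon^{d-1}s^{-2k}\lesssim\theta^{k-2}s^{-2}$ on $B_{1+2\epsilon}$. Moreover, $U[v]-v$ vanishes on $B_{1-2\epsilon}$, so we can integrate this bound twice. Using Lemma \ref{l:sweep}(ii) for $\sigma[v]$, we arrive at
\begin{equation}\label{e:approx}
\|U[v]-v\|_*\le C\theta^{k-2},\qquad |\nabla^i\sigma[v]|\le C_\theta\,s^{-2k-i}\ \text{ on }B\quad(i\le j),
\end{equation}
where $C$ does not depend on $\theta$.

\medskip\noindent\emph{Step 2: Exact interpolation.}
For a list $\mathbf a=(a_i,b_i)_{i\le m}$ of values and gradients on $Z$, let $|\mathbf a|=\max_i\max(|a_i|,s|b_i|)$. The function
\[
v_{\mathbf a}(x)=\sum_i\{a_i+b_i'(x-z_i)\}\,\zeta\Big(\frac{x-z_i}s\Big)
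\]
has these values and gradients. Its terms do not overlap, so $|\nabla^iv_{\mathbf a}|\lesssim|\mathbf a|s^{-i}$. Consider the linear map taking $\mathbf a$ to the list of $U[v_{\mathbf a}]$. By (\ref{e:approx}), it is within $1/2$ of the identity when $\theta$ is small, and is thus invertible. Therefore, every list $\mathbf a$ is attained exactly by a potential $U_{\mathbf a}$ of a neutral density $\sigma_{\mathbf a}$ on $B$, with
\begin{equation}\label{e:interp}
\|U_{\mathbf a}\|_*\le C|\mathbf a|,\qquad|\nabla^i\sigma_{\mathbf a}|\le C_\theta|\mathbf a|s^{-2k-i},\qquad\Big|\int x^{(1)}\sigma_{\mathbf a}\Big|\le C_\theta|\mathbf a|s^{1-k}.
\end{equation}
The last bound follows from the first and (\ref{e:key}), with $\phi=0$ and $r=\epsilon$.

\medskip\noindent\emph{Step 3: A potential that is smallest on $Z$.}
Let $v_0$ be the function
\[
1-\sum_i\zeta\Big(\frac{x-z_i}s\Big)\Big(1-\frac{|x-z_i|^2}{s^2}\Big),
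\]
cut off smoothly between $B$ and the boundary of $B_{1+s}$. Then $v_0\ge\varrho$ on $B$, its list is zero, and $|\nabla^iv_0|\lesssim s^{-i}$. Let $\mathbf a$ be the list of $U[v_0]$, and put $U_0=U[v_0]-U_{\mathbf a}$ and $\sigma_0=\sigma[v_0]-\sigma_{\mathbf a}$. The difference $U_0-v_0$ has zero list, and $\|U_0-v_0\|_*\le C\theta^{k-2}$. Taylor's theorem gives $|U_0-v_0|\le C\theta^{k-2}\varrho$ on $B$. We now fix $\theta$ small enough that
\[
U_0\ge\varrho/2\ \text{ on }B,\qquad U_0=0\ \text{ on }Z,\qquad|\nabla^i\sigma_0|\lesssim s^{-2k-i}.
\]

\medskip\noindent\emph{Step 4: Moving the mean.}
Let $\epsilon'=\theta's$ for another small constant $\theta'$. Take $P_\infty$ and $G_\infty$ from the proof of Lemma \ref{l:sweep}, with $a=1-2\epsilon'$ and $r=\epsilon'$. The density $\sigma'=\partial_1P_\infty$ is neutral and supported in $B$. By (\ref{e:inf}) and (\ref{e:weyl}),
\[
\Big|\int x^{(1)}\sigma'\Big|=\int P_\infty\asymp1,\qquad K\sigma'=-\partial_1G_\infty,\qquad|\nabla^i\sigma'|\lesssim\epsilon'^{\,-k-1-i}.
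\]
By (\ref{e:Ginf}), $|\nabla^iK\sigma'|\lesssim\epsilon'^{\,k-1-i}$ on $B$ for $i\le2$. So the list $\mathbf a'$ of $K\sigma'$ has $|\mathbf a'|\lesssim s\epsilon'^{\,k-2}$, and (\ref{e:interp}) gives $|\int x^{(1)}\sigma_{\mathbf a'}|\lesssim\theta'^{\,k-2}$. Fix $\theta'$ so that this is less than half of $\int P_\infty$. Put $\sigma_1=s^{1-k}(\sigma'-\sigma_{\mathbf a'})$ and $U_1=s^{1-k}(K\sigma'-U_{\mathbf a'})$. The potential $U_1$ has zero list, and $|\nabla^iU_1|\lesssim s^{-i}$ on $B$ for $i\le2$. Thus
\[
|U_1|\lesssim\varrho\ \text{ on }B,\qquad|\nabla^i\sigma_1|\lesssim s^{-2k-i},\qquad\Big|\int x^{(1)}\sigma_1\Big|\gtrsim s^{1-k}.
\]

\medskip\noindent\emph{Step 5: Two densities with the same support points.}
Choose a constant $\beta>0$ such that $U_0\pm\beta U_1\ge\varrho/4$ on $B$. With $\lambda=\ell^{-2}s^{2k+j}$, define
\[
f_\pm=f_0-\lambda(\sigma_0\pm\beta\sigma_1).
\]
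For large $m$, these belong to $\mathcal F_j$ and satisfy $\|f_\pm-f_0\|_{C^j}\le1/\ell$. Expanding the energy, every probability measure $\mu'$ on $B$ satisfies
\[
ED(\mu',F_\pm)-ED(\mu,F_\pm)=\{ED(\mu',F_0)-ED(\mu,F_0)\}+2\lambda\int(U_0\pm\beta U_1)\,d\mu' .
\]
If $\mu'$ is the empirical distribution of $m$ points, both terms on the right are nonnegative. If both vanish, then $\mu'$ is supported on $Z$ and is optimal for $F_0$. Its points are then distinct by Proposition \ref{p:space}, so $\mu'=\mu$. Hence $Z$ is the unique set of support points of both $f_+$ and $f_-$.

The means of $x^{(1)}$ under these two densities differ by $\gtrsim\lambda s^{1-k}=\ell^{-2}s^{k+1+j}$. At least one of $e_m(f_\pm)$ is at least half of this difference. Since $(k+1+j)/d=\frac12+\frac{3+2j}{2d}$, part (a) follows after enlarging $c$ by an amount that depends only on $d$ and $j$.

\medskip\noindent\emph{Step 6: Generic densities and optimal splits.}
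The energy distance is jointly continuous in the $m$ points and the target distribution, and $B^m$ is compact. So limits of support points of converging densities are support points of the limit, and $e_m$ is lower semicontinuous. For each $m_0$, the set of $f$ satisfying (\ref{e:lower}) for some $m\ge m_0$ is therefore open. It is dense by (a). Since $\mathcal F_j$ is an open subset of a complete metric space, Baire's theorem gives (b).

Finally, with probability one, $F_N$ converges weakly to $F$, and every $m$-tuple in $B$ is a limit of $m$-tuples of distinct rows. By the same continuity, every limit of optimal testing sets is a set of support points of $F$. This proves the last assertion. \qed

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Antontsev et~al.(2002)]{ADS02}
Antontsev, S.~N., D\'iaz, J.~I., and Shmarev, S. (2002). \emph{Energy Methods for Free Boundary Problems}. Birkh\"auser.

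\bibitem[Armstrong and Serfaty(2021)]{AS21}
Armstrong, S. and Serfaty, S. (2021). Local laws and rigidity for Coulomb gases at any temperature. \emph{Annals of Probability}, 49:46--121.

\bibitem[Blumenthal et~al.(1961)]{BGR61}
Blumenthal, R.~M., Getoor, R.~K., and Ray, D.~B. (1961). On the distribution of first hits for the symmetric stable processes. \emph{Transactions of the American Mathematical Society}, 99:540--554.

\bibitem[D.~Chen et~al.(2025)]{CCDK25}
Chen, D., Cl\'ement, F., Doerr, C., and Kirk, N. (2025). Optimizing kernel discrepancies via subset selection. arXiv:2511.02706.

\bibitem[Z.~Chen et~al.(2025)]{CKKBO25}
Chen, Z., Karvonen, T., Kanagawa, H., Briol, F.-X., and Oates, C.~J. (2025). Stationary MMD points. arXiv:2505.20754.

\bibitem[Colasanto et~al.(2026)]{CFFM26}
Colasanto, F., Focardi, M., Fornasier, M., and Mattesini, F. (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.

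\bibitem[Dahlberg(1978)]{Da78}
Dahlberg, B. E.~J. (1978). On the distribution of Fekete points. \emph{Duke Mathematical Journal}, 45:537--542.

\bibitem[Dipierro and Grunau(2017)]{DG17}
Dipierro, S. and Grunau, H.-C. (2017). Boggio's formula for fractional polyharmonic Dirichlet problems. \emph{Annali di Matematica Pura ed Applicata}, 196:1327--1344.

\bibitem[Dwivedi and Mackey(2024)]{DM24}
Dwivedi, R. and Mackey, L. (2024). Kernel thinning. \emph{Journal of Machine Learning Research}, 25. arXiv:2105.05842.

\bibitem[Johnson(1998)]{Jo98}
Johnson, M.~J. (1998). A bound on the approximation order of surface splines. \emph{Constructive Approximation}, 14:429--438.

\bibitem[Joseph(2022)]{J22}
Joseph, V.~R. (2022). Optimal ratio for data splitting. \emph{Statistical Analysis and Data Mining}, 15:531--538. arXiv:2202.03326.

\bibitem[Joseph and Vakayil(2022)]{JV22}
Joseph, V.~R. and Vakayil, A. (2022). SPlit: An optimal method for data splitting. \emph{Technometrics}, 64:166--176.

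\bibitem[Kennard and Stone(1969)]{KS69}
Kennard, R.~W. and Stone, L.~A. (1969). Computer aided design of experiments. \emph{Technometrics}, 11:137--148.

\bibitem[Li(2026)]{Li26}
Li, Z. (2026). Unconstrained support points can leave a convex support. arXiv:2611.00514.

\bibitem[Mak and Joseph(2018)]{MJ18}
Mak, S. and Joseph, V.~R. (2018). Support points. \emph{Annals of Statistics}, 46:2562--2592.

\bibitem[Riesz(1938)]{Ri38}
Riesz, M. (1938). Int\'egrales de Riemann--Liouville et potentiels. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 9:1--42.

\bibitem[Snee(1977)]{Sn77}
Snee, R.~D. (1977). Validation of regression models: Methods and examples. \emph{Technometrics}, 19:415--428.

\bibitem[Sz\'ekely and Rizzo(2013)]{SR13}
Sz\'ekely, G.~J. and Rizzo, M.~L. (2013). Energy statistics: A class of statistics based on distances. \emph{Journal of Statistical Planning and Inference}, 143:1249--1272.

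\bibitem[Vakayil and Joseph(2022)]{VJ22}
Vakayil, A. and Joseph, V.~R. (2022). Data twinning. \emph{Statistical Analysis and Data Mining}, 15:598--610.

\end{thebibliography}

\end{document}
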